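# Reinforcement Learning Is No Harder Than Bandits: PAC, Reward-Free, and Preference-Based Learning with Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for model-based reinforcement learning (RL) multiply a measure of exploration difficulty by the log-size of the model class. The second factor is absent from the lower bounds, and it can be exponential in the number of bits that describe a state. These results therefore do not determine which classes of transition kernels allow sample-efficient RL.

We settle this question in the distribution-free sense, for every class of kernels on finite spaces. The *bandit dimension* of a class is the smallest $m$ such that every $m$-armed bandit built on the class can be solved with $\varepsilon m$ pulls. We prove that every multi-step task built on the class can be learned with a number of episodes polynomial in this dimension, the horizon, and the logarithm of the numbers of states and actions. The dimension is also a lower bound. The result covers PAC, no-regret, reward-free, preference-based, and equilibrium learning. It assumes no convexity, covering bound, or Bellman-type structure. All-policy model estimation is characterized by the bandit dimension together with metric entropy.

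## 1 Introduction

An RL agent with a large state space must generalize across states, usually through a class of candidate transition kernels. A central aim of RL theory is to identify the classes for which this can be done with few episodes. Many sufficient conditions are known, including eluder dimension (Osband and Van Roy, 2014), Bellman rank (Jiang et al., 2017), witness rank (Sun et al., 2019), and bilinear structure (Du et al., 2021).

The Decision-Estimation Coefficient (DEC) of Foster et al. (2021) also gives a necessary condition. Chen, Mei and Bai (2022) extended it to general learning goals. Up to logarithms, they bound the optimal sample complexity for a model class $\mathcal M$ by
$$T^{\rm dec}(3\varepsilon)\ \lesssim\ T^\star(\varepsilon)\ \lesssim\ T^{\rm dec}(\varepsilon/2)\cdot\frac{\log|\mathcal M|}{\varepsilon}. \tag{1}$$

This is a characterization only when $\log|\mathcal M|$, or a covering analogue, is small. An unknown noise distribution on $n$-bit states already makes it of order $2^n$. The factor cannot be dropped (Example 11), yet classes of this size can be easy to learn (Example 10). Chen et al. (2024) closed the gap up to polynomial factors for convex model classes. A mixture of Markov decision processes (MDPs) is generally not an MDP, however, so that hypothesis rarely holds in RL.

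We pose the question as supervised learning theory does: *which transition classes can be learned efficiently in every task that uses them?* One obstruction is evident. The class may hide a needle in a haystack, that is, support a one-step bandit problem in which nothing substantially beats exhaustive search. We show that this is the only obstruction.

The paper makes the following contributions.

- We define the bandit dimension and show that it controls policy search at every horizon, with logarithmic dependence on the number of policies (Section 3). The main tool is a coupling that prevents errors from compounding across steps.
- We show that bounded bandit dimension forces value functions to have small covers. This gives one method for all five goals of Chen, Mei and Bai (2022) and for Nash equilibria. Our main results are Theorem 6 and Corollary 8 (Section 4).
- We give a class that is learnable although its entropy is exponential and its convex hull is intractable. We also give an unlearnable class with bounded decoupling dimension (Section 5).

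The results are statistical. The polynomials have large degree, and the algorithms are not computationally efficient.

### 1.1 Related work

**Decision-estimation coefficients.** The constrained DEC (Foster, Golowich and Han, 2023) sharpens (1) for reward-based goals but retains $\log|\mathcal M|$. The closest result to ours is that of Chen et al. (2024). Their fractional covering number yields a polynomial characterization for convex classes, and a characterization with an exponential gap for general bandit classes. Chen and Rakhlin (2025) treat finite families of convexified constraints and pay for the logarithm of their number. These works study a fixed decision problem. We take the worst case over tasks and allow every class.

**Reductions from RL to simpler problems.** KWIK learning (Li, Littman and Walsh, 2008) gives a one-step condition that suffices for RL. It demands reliable predictions on adversarial input sequences and already fails for thresholds. Zhang, Ji and Du (2021) compare tabular RL with bandits, with bounds polynomial in the number of states. Jia et al. (2023) study the complementary question of a fixed policy class under arbitrary dynamics.

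**Earlier ideas used here.** The information accounting follows Russo and Van Roy (2016), and the passage from Bayesian to worst-case guarantees follows Lattimore and Szepesvári (2019). Conditioning on additional samples to remove correlations is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Our coupling is sequential, as in Marton (1996), and is similar in spirit to the dense model theorem (Reingold et al., 2008). Relating shattering to communication goes back at least to Kremer, Nisan and Ron (1999). We also use median elimination (Roth and Roughgarden, 2010), per-state exponential weights (Even-Dar, Kakade and Mansour, 2009), self-play for preferences (Swamy et al., 2024), and minimum-distance estimation (Yatracos, 1985).

## 2 Preliminaries

**Transition classes and tasks.** A *transition class* is any nonempty set $\mathcal K$ of kernels $P:\mathcal X\to\Delta(\mathcal Y)$ between finite sets. Fix transition classes $\mathcal K_1,\dots,\mathcal K_H$ and a model class $\mathcal M\subseteq\prod_h\mathcal K_h$.

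A *task* consists of a finite action set $\mathcal A$ and known kernels $\phi_1,\dots,\phi_H$. Under the model $M=(P_1,\dots,P_H)$, the learner sees the history $\tau_{h-1}$ at step $h$, chooses $a_h$, and observes
$$x_h\sim\phi_h(\tau_{h-1},a_h),\qquad y_h\sim P_h(x_h).$$
The new history is $\tau_h=(\tau_{h-1},a_h,x_h,y_h)$. Policies may be randomized and history-dependent. The learner interacts through ordinary episodes and has no simulator.

An episodic MDP with initial state $y_0$ is the task with $\mathcal X_h=\mathcal S\times\mathcal A$, $\mathcal Y_h=\mathcal S$, and $x_h=(y_{h-1},a_h)$. We measure the description length of a trajectory by
$$\Lambda:=H+\sum_{h=1}^H\log\big(|\mathcal A||\mathcal X_h||\mathcal Y_h|\big).$$
For an MDP, $\Lambda=O(H\log(2|\mathcal S||\mathcal A|))$.

A reward $R$ maps trajectories to $[0,1]$, and $f^{M,R}(\pi)$ is its mean under policy $\pi$. Unknown rewards with finitely many values are covered by including them in $y_h$.

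**Learning goals.** We consider the following goals.

- *PAC learning.* Given $R$, output $\pi$. The sub-optimality is $\max_{\pi'}f^{M,R}(\pi')-f^{M,R}(\pi)$. *Regret* is the sum of this quantity over the policies played.
- *Reward-free learning.* Given a finite reward class $\mathcal R$, output a policy for each $R\in\mathcal R$. The sub-optimality is the maximum over $R$.
- *Model estimation.* Output $\widehat M$. The sub-optimality is $d(M,\widehat M)$, the largest total variation (TV) distance between their trajectory laws under any policy. We write $\mathcal N(\varepsilon)$ for the covering number of $(\mathcal M,d)$.
- *Preference-based learning.* An unknown function $C\in\mathcal C$ satisfies $C(\tau,\tau')+C(\tau',\tau)=1$. Each round runs two policies independently and reveals both trajectories and a bit of mean $C(\tau,\tau')$. Thus $\mathcal C$ is itself a transition class. A distribution over pairs has sub-optimality $\max_{\pi}\mathbb E[C(\pi,\pi_1)+C(\pi,\pi_2)-1]$, where $C$ is extended to policies by averaging.
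- *Nash equilibrium.* Here $\mathcal A=\prod_i\mathcal A_i$ with $|\mathcal A_i|\ge2$, and player $i$ has a known reward $R_i$. Output a product policy. The sub-optimality is the largest gain from a unilateral deviation.

The *sample complexity* at accuracy $\varepsilon$ is the least number of episodes, or rounds, with which expected sub-optimality at most $\varepsilon$ can be guaranteed for every model.

**Experiments and arms.** An *experiment* $q$ is a known randomized procedure that feeds one input to each of $P_1,\dots,P_H$ in order, sees the outcomes, and returns a number in $[0,1]$. Its mean return is $v^M(q)$. A policy together with a reward is an experiment.

A *run* is the sequence $(x_1,y_1,\dots,x_H,y_H)$. Given a prefix of the run, the internal randomness of $q$ has a law that does not depend on $M$. We may therefore describe $q$ by known kernels $\psi_q$ for the next input and a known return function $R_q$ of the run.

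An *arm* is a one-step experiment. It consists of a distribution $\rho\in\Delta(\mathcal X)$ and a function $g:\mathcal X\times\mathcal Y\to[0,1]$. A pull reveals $x\sim\rho$ and $y\sim P(x)$.

## 3 Policy search via the bandit dimension

**Definition 1 (Bandit dimension).** For $\varepsilon\in(0,1)$, $\operatorname{bdim}_\varepsilon(\mathcal K)$ is the least integer $m\ge1/\varepsilon$ with the following property. For every list of $m$ arms, some randomized algorithm makes at most $\varepsilon m$ pulls and outputs an index $\hat\jmath$ satisfying
$$\mathbb E\big[\max_j v^P(j)-v^P(\hat\jmath)\big]\le\varepsilon\qquad\text{for all }P\in\mathcal K.$$

The dimension is nonincreasing in $\varepsilon$. It concerns one problem size only, and it asks only for a factor $1/\varepsilon$ of savings over pulling every arm once.

**Algorithm and theoretical guarantee.** Let $\mathcal Q$ be a finite set of experiments. For a given prior on models, we use the following procedure.

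> **Algorithm 1 (Batched posterior sampling).** Parameters: $B,L,m,r$.
>
> 1. For each epoch $b=1,\dots,B$:
>    - Compute the posterior law $p_b$ of the best experiment in $\mathcal Q$.
>    - Draw $Lm$ experiments independently from $p_b$, and run each of them $r$ times.
> 2. Output $q\sim p_b$ for a uniformly random $b$.

The minimax theorem converts its Bayesian guarantee into a worst-case one.

**Theorem 2 (Search).** *Let $\delta\in(0,1)$ and $m=\max_h\operatorname{bdim}_\delta(\mathcal K_h)$. For every finite set $\mathcal Q$ of experiments, some algorithm makes*
$$O\big(m^6\delta^{-8}\Lambda\log(2|\mathcal Q|)\big)$$
*runs of experiments in $\mathcal Q$ and outputs $\hat q$ such that, for every $M\in\prod_h\mathcal K_h$,*
$$\mathbb E\big[\max_{q\in\mathcal Q}v^M(q)-v^M(\hat q)\big]\le8H\delta.$$

Even at $H=1$ this is an amplification reminiscent of the Sauer–Shelah lemma: modest savings at one size imply logarithmic cost at every size.

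For $H>1$, the difficulty is that the bandit algorithm may be fragile. It knows its input distributions exactly and can exploit rare events or coincidences among samples. In RL these distributions are unknown. An error of $\delta$ in them can ruin an algorithm that uses many more than $1/\delta$ samples. A direct induction would therefore require much better accuracy at each earlier step.

Our proof compares $r$ runs of the best experiment with $r$ runs of a posterior sample. At each step we replace a few outcomes in the first collection so that the two collections have *exactly* the same law. If many replacements were needed, the first collection would define a good arm hidden among $m-1$ others, contrary to Definition 1. Since the match is exact, the argument can be repeated at the next step with the same accuracy. The fractions replaced add up to $O(H\delta)$. Appendix B gives the proof.

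**Lower bound.** A list of arms is a task with $H=1$. Applying the minimality in Definition 1 at size $m-1$ gives the following converse.

**Proposition 3.** *Let $m=\operatorname{bdim}_\varepsilon(\mathcal K)$. Some one-step task over $\mathcal K$, with $m-1$ actions and a suitable reward, has PAC sample complexity at least $\varepsilon(m-1)-1$ at accuracy $\varepsilon$.*

## 4 From search to general learning goals

Theorem 2 cannot be applied to all policies at once, because the logarithm of their number grows with the number of states. The next result shows that no additional assumption is needed. Below, $\operatorname{poly}$ denotes a universal polynomial.

**Proposition 4 (Search implies small covers).** *Let $m=\max_h\operatorname{bdim}_{\varepsilon/(96H)}(\mathcal K_h)$. For every finite $\mathcal Q$, the functions $v^M:\mathcal Q\to[0,1]$, $M\in\prod_h\mathcal K_h$, have a sup-norm $\varepsilon$-cover of log-size at most $\operatorname{poly}(m,\Lambda)\log^2(2|\mathcal Q|)$.*

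The reason is that searching a large shattered set would solve set disjointness with too little communication.

**Algorithm and theoretical guarantee.** Combining these covers with Theorem 2, we can estimate exponentially many values simultaneously.

> **Algorithm 2 (Evaluation by search).** Let $\alpha=\varepsilon/4$, and let $F$ be an $\alpha$-cover from Proposition 4. Repeat:
>
> 1. Let $\hat v(q)$ be a median of $\{f(q):f\in F\}$ for each $q$.
> 2. Apply Theorem 2 several times to the experiments with input kernels $\psi_q$ and returns $(1\pm(R_q-\hat v(q)))/2$.
> 3. For each returned $q$, compute a Monte Carlo estimate $u(q)$ of $v^M(q)$.
> 4. If some returned $q$ has $|u(q)-\hat v(q)|>2\alpha$, remove every $f$ with $|f(q)-u(q)|>2\alpha$. Otherwise output $\hat v$.

**Theorem 5 (Simultaneous evaluation).** *Let $m=\max_h\operatorname{bdim}_{\varepsilon/(384H)}(\mathcal K_h)$ and $\beta\in(0,1)$. Algorithm 2 can be implemented with $\operatorname{poly}(m,\Lambda,\log|\mathcal Q|,\log(1/\beta))$ runs of experiments in $\mathcal Q$. With probability at least $1-\beta$, its output satisfies $\max_q|\hat v(q)-v^M(q)|\le\varepsilon$.*

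Each learning goal now reduces to a choice of $\mathcal Q$.

**Theorem 6 (Main theorem).** *There is an absolute constant $c>0$ for which the following holds. Let*
$$m=\max_h\operatorname{bdim}_{c\varepsilon/H}(\mathcal K_h),$$
*where the maximum also includes $\mathcal C$ in preference-based learning. In every task, the sample complexities at accuracy $\varepsilon$ satisfy these bounds.*

| Learning goal | Sample complexity |
|---|---|
| PAC | $\operatorname{poly}(m,\Lambda)$ |
| Preference-based | $\operatorname{poly}(m,\Lambda)$ |
| Nash equilibrium | $\operatorname{poly}(m,\Lambda)$ |
| Reward-free | $\operatorname{poly}(m,\Lambda,\log\lvert\mathcal R\rvert)$ |
| Model estimation | $\operatorname{poly}(m,\Lambda,\log\mathcal N(c\varepsilon))$ |

*Expected regret $\operatorname{poly}(m,\Lambda)+\varepsilon T$ is achievable over $T$ rounds, with either rewards or preferences.*

Since $m\ge H/\varepsilon$, the polynomials absorb the dependence on $H$ and $1/\varepsilon$. The last row also gives reward-free learning for all rewards at once. Its entropy term is necessary.

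**Proposition 7.** *In every task, model estimation at accuracy $\varepsilon$ requires at least $\log(\mathcal N(4\varepsilon)/2)/\Lambda$ episodes.*

**A characterization.** For each $n$, let $\mathcal K^{(n)}$ be a transition class with $\log(|\mathcal X||\mathcal Y|)\le n$. Consider all tasks whose steps use $\mathcal K^{(n)}$.

**Corollary 8.** *The following statements are equivalent.*

1. *$\operatorname{bdim}_\varepsilon(\mathcal K^{(n)})\le\operatorname{poly}(n,1/\varepsilon)$.*
2. *Every $A$-armed bandit has PAC sample complexity $\operatorname{poly}(n,\log A,1/\varepsilon)$.*
3. *Every task has PAC sample complexity $\operatorname{poly}(n,H,\log|\mathcal A|,1/\varepsilon)$.*
4. *For some $\kappa>0$, every task admits regret $\operatorname{poly}(n,H,\log|\mathcal A|)\,T^{1-\kappa}$.*
5. *Statement 3 holds for any one of the following goals: Nash equilibrium, preference-based learning with a known comparison function, or reward-free learning with polynomial dependence on $\log|\mathcal R|$.*

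*Statement 3 holds for model estimation if and only if statement 1 holds and $\log\mathcal N(\varepsilon)\le\operatorname{poly}(n,H,\log|\mathcal A|,1/\varepsilon)$ in every task.*

The polynomials in Corollary 8 may depend on the sequence of classes. The proofs for this section are in Appendix C.

## 5 Instantiation: bounding the bandit dimension

Applying Theorem 6 requires only a one-step argument. We illustrate this with the decoupling dimension of Chen, Mei and Bai (2022), applied to TV errors. Let $d_{\rm c}(\gamma)$ be the least number such that
$$\mathbb E\,{\rm TV}(P(x),\bar P(x))\le\frac{d_{\rm c}(\gamma)}{\gamma}+\gamma\,\mathbb E\,{\rm TV}^2(P(x'),\bar P(x')) \tag{2}$$
for all $\bar P\in\mathcal K$ and all random pairs $(P,x)\in\mathcal K\times\mathcal X$. Here $x'$ is an independent copy of $x$.

**Proposition 9.** *If $\mathcal K$ is a union of $N$ convex sets and $d_{\rm c}(\gamma)\le\varepsilon\gamma/2$ for some $\gamma\ge1$, then*
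$$\operatorname{bdim}_\varepsilon(\mathcal K)=\widetilde O\big(\gamma\log(2N)/\varepsilon^2\big).$$

Singletons are convex, so this includes finite classes with bounded decoupling dimension. It also covers much larger classes.

**Example 10 (Linear dynamics with arbitrary noise).** Let $\mathcal X=\mathcal Y=\mathbb F_2^n$ and $y=\Theta x+\xi$. Both the matrix $\Theta$ and the law of the independent noise $\xi$ are unknown and unrestricted.

This class has TV metric entropy $\Omega(2^n)$ at a constant scale, so (1) is exponential. Its convex hull has bandit dimension at least $2^n$ for $\varepsilon<1/3$, so convexification does not help. Nevertheless,
$$\operatorname{bdim}_\varepsilon(\mathcal K)=\widetilde O(n^4/\varepsilon^4).$$
All five statements of Corollary 8 therefore hold, with arbitrary known nonlinear input maps and rewards.

**Example 11 (Decoupling alone is insufficient).** For each $N$, there is a class with $|\mathcal X|=N$, $|\mathcal Y|=O(N^2)$, and $d_{\rm c}(\gamma)\le1$ for all $\gamma$, such that $\operatorname{bdim}_\varepsilon(\mathcal K)>N$ for every $\varepsilon<1/3$. Thus the factor $\log|\mathcal M|$ in decoupling-based guarantees cannot simply be replaced by $\operatorname{poly}(\Lambda)$.

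These claims are proved in Appendix D.

## 6 Conclusion

Up to polynomial factors, a transition class supports efficient RL in every task exactly when it supports efficient best-arm identification. Long horizons, intransitive preferences, and additional players create no further statistical obstruction. Estimating the whole model adds one requirement, namely small metric entropy.

Three questions remain. Our lower bound is attained by some task over the class, and an individual task can be easier; we do not characterize every fixed task. We also do not know whether the dependence on $\log(|\mathcal X||\mathcal Y|)$ can be removed. Finally, the optimal degree of the polynomial relating RL to bandits is open.

## A Technical tools

**A.1 Minimax theorem.** Suppose that a learner has finitely many deterministic strategies and bounded losses. If every finitely supported prior admits a strategy of Bayes risk at most $a$, then some randomized strategy has worst-case risk at most $a$. This follows from von Neumann's theorem and compactness of the simplex.

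**A.2 Sampling without replacement** (Hoeffding, 1963). Let $(\xi_i)_{i\in U}$ be independent variables in $[0,1]$, and let $V$ be an independent uniform $w$-subset of $U$. Then
$$S=\frac1w\sum_{i\in V}\xi_i-\frac1{|U|}\sum_{i\in U}\mathbb E\xi_i$$
satisfies $\mathbb Ee^{\lambda S}\le e^{\lambda^2/(8w)}$ for all real $\lambda$. Indeed, Maclaurin's inequality for the numbers $\mathbb Ee^{\lambda\xi_i/w}$ reduces the claim to sampling with replacement. Any $m-1$ variables with this moment bound satisfy
$$\mathbb E\max(0,S_2,\dots,S_m)\le\sqrt{\log m/(2w)}.$$

**A.3 Set disjointness** (Kalyanasundaram and Schnitger, 1992). A randomized two-party protocol that decides whether two subsets of $[D]$ intersect, with error at most $1/3$, must exchange $\Omega(D)$ bits.

**A.4 Covers from fat-shattering** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). A class $F\subseteq[0,1]^{\mathcal Q}$ *$\gamma$-shatters* $q_1,\dots,q_D$ if there are thresholds $c_i$ with the following property. For each $J\subseteq[D]$, some $f\in F$ has $f(q_i)\ge c_i+\gamma$ on $J$ and $f(q_i)\le c_i-\gamma$ off $J$. If the largest such set has size $D$, then $F$ has a sup-norm $4\gamma$-cover of log-size $O((D+1)\log^2(2|\mathcal Q|/\gamma))$. We take all cover elements to be $[0,1]$-valued.

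**A.5 Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With gains in $[0,1]$, exponential weights over $A$ actions has regret at most $\sqrt{(K\log A)/2}$ in $K$ rounds.

## B Proofs for Section 3

Fix $\delta$, and set
$$m_h=\operatorname{bdim}_\delta(\mathcal K_h),\qquad m=\max_hm_h,\qquad w=\lceil m^2/\delta\rceil,\qquad r=\lceil2w/\delta\rceil.$$

A *record* consists of an experiment in $\mathcal Q$ and $r$ runs. A random record is *genuine* if, given the model $M$ and the record's experiment $q$, its runs are independent runs of $q$ under $M$.

### B.1 The coupling lemma

**Lemma B.1.** *Let $M$ be a random model with finite support. Let $Z,W_1,\dots,W_m$ be genuine records that are conditionally independent given $M$, and suppose that the $W_j$ have a common law $\omega$. Write $q^\star$ and $q_1$ for the experiments of $Z$ and $W_1$, and set*
$$\eta_1={\rm TV}\big({\rm Law}(Z,W_1,\dots,W_m),\ {\rm Law}(Z)\otimes\omega^{\otimes m}\big),\qquad \eta_2={\rm TV}\big({\rm Law}(q^\star),{\rm Law}(q_1)\big).$$
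*Then*
$$\mathbb Ev^M(q^\star)-\mathbb Ev^M(q_1)\le7H\delta+H\eta_1+\eta_2.$$

*Proof.* We transform $Z$ into a record $\widetilde Z$ of law $\omega$ and bound the fraction of runs that change.

**Step 1: the order of revelation.** Let $\sigma=(\sigma_1,\dots,\sigma_H)$ be uniform permutations of $[r]$, independent of each other and of everything else. To read a record, first read its experiment. Then, for each $h$ in turn, read all $r$ inputs at step $h$, followed by the outcomes at step $h$ in the order $\sigma_h$.

For $0\le t<r$, the *view* $O$ at time $(h,t)$ consists of everything read after $t$ outcomes at step $h$, including the indices read. Let $U$ be the set of the $r-t$ unread indices. For $i\in U$, let $\nu_i$ be the conditional law of the outcome $y_h^i$ given the view, when the record has law $\omega$ and is independent of $\sigma$.

**Step 2: constructing $\widetilde Z$.** Use a maximal coupling to draw, from $q^\star$, an experiment $\tilde q$ with the law of $q_1$. If $\tilde q=q^\star$, declare every index *intact*. Otherwise declare none intact. We will maintain that intact runs agree in $Z$ and $\widetilde Z$.

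At step $h$, copy the inputs of the intact runs from $Z$. For each other run, draw its input independently from $\psi_{\tilde q}$ given its current prefix.

Next, generate the outcomes in the order $\sigma_h$. Given the current view $O$ of $\widetilde Z$, define for each $i\in U$ the sub-probability vector
$$\alpha_i(y)=\Pr\big(i\text{ is intact and its step-}h\text{ outcome in }Z\text{ is }y\mid O\big).$$
Let $i$ be the next index. If it is intact and its outcome in $Z$ is $y$, retain that outcome with probability $\min\{1,\nu_i(y)/\alpha_i(y)\}$. In every other case, declare $i$ not intact and draw its outcome from the normalization of $(\nu_i-\alpha_i)_+$.

Given $O$ and $i$, the retained outcomes have sub-probability law $\min(\alpha_i,\nu_i)$. The new outcome therefore has law exactly $\nu_i$. The inputs also have the conditional law prescribed by $\omega$, because input kernels do not depend on the model. By induction,
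$$(\widetilde Z,\sigma)\sim\omega\otimes{\rm Unif}. \tag{3}$$

The maps $O\mapsto\alpha_i,\nu_i$ are fixed functions. Hence $(\widetilde Z,\sigma)$ is a randomized function of $Z$ alone.

Now define, again as functions of the view,
$$\beta_i=\mathbb E[P_h(\tilde x_h^i)\mid O],\qquad G_i=\{y:\beta_i(y)>\nu_i(y)\}.$$
Given $M$ and everything used so far, an unread outcome of $Z$ has law $P_h$ at its input. For an intact run, that input is $\tilde x_h^i$. It follows that $\alpha_i\le\beta_i$ pointwise.

Given $O$ and the next index $i$, the probability that $i$ ceases to be intact is therefore
$$\sum_y(\alpha_i(y)-\nu_i(y))_+\le\beta_i(G_i)-\nu_i(G_i).$$
Since the next index is uniform in $U$, we set
$$e_{h,t}=\mathbb E\Big[\frac1{|U|}\sum_{i\in U}\big(\beta_i(G_i)-\nu_i(G_i)\big)\Big].$$

The average return of $Z$ has mean $\mathbb Ev^M(q^\star)$. By (3), that of $\widetilde Z$ has mean $\mathbb Ev^M(q_1)$. The returns agree on runs that remain intact, so
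$$\mathbb Ev^M(q^\star)-\mathbb Ev^M(q_1)\le\eta_2+\frac1r\sum_{h=1}^H\sum_{t=0}^{r-1}e_{h,t}. \tag{4}$$

We will prove that
$$e_{h,t}\le6\delta+\eta_1\qquad\text{whenever }t\le r-2w. \tag{5}$$
For each $h$, at most $2w\le\delta r$ terms remain, and each is at most one. Thus (4) and (5) imply the lemma.

**Step 3: turning records into arms.** Fix $h$ and $t\le r-2w$. Given a record and its permutations, compute the sets $G_i$ from its view at time $(h,t)$, using the functions defined in Step 2. Let $V$ be the next $w$ indices in the order $\sigma_h$, and let $V'$ be the following $w$. Put
$$\bar g=\frac1w\sum_{i\in V}\mathbf 1\{y_h^i\in G_i\}.$$

The associated arm picks $i$ uniformly from $V'$ and uses the input $x_h^i$. On outcome $y$, it returns
$$\tfrac12\big(1+\mathbf 1\{y\in G_i\}-\bar g\big).$$
If several indices have the same input, we average their return functions. The value of this arm is $(1+\Delta)/2$, where
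$$\Delta=\frac1w\sum_{i\in V'}P_h(G_i\mid x_h^i)-\bar g.$$
The definition of the arm does not use the recorded outcomes in $V'$.

Build arm 1 from $(\widetilde Z,\sigma)$. For $j=2,\dots,m_h$, build arm $j$ from $W_j$ and fresh permutations. Let $\Delta_j$ be the corresponding quantities.

For arm 1, the set $V'$ is a uniform $w$-subset of $U$ given $(M,O)$. The first term of $\Delta_1$ therefore has mean $\mathbb E[|U|^{-1}\sum_{i\in U}\beta_i(G_i)]$. By (3), the mean of $\bar g$ is $\mathbb E[|U|^{-1}\sum_{i\in U}\nu_i(G_i)]$. Consequently,
$$\mathbb E\Delta_1=e_{h,t}. \tag{6}$$

For $j\ge2$, condition on $M$ and the view of $W_j$. The unread outcomes at step $h$ are independent with laws $P_h(x_h^i)$. Both terms of $\Delta_j$ are sample averages centered at $|U|^{-1}\sum_{i\in U}P_h(G_i\mid x_h^i)$. Applying A.2 to each term gives
$$\mathbb E\max(0,\Delta_2,\dots,\Delta_{m_h})\le\sqrt{\frac{2\log m}{w}}\le\sqrt{\frac\delta m}\le\delta. \tag{7}$$

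**Step 4: the bandit algorithm rarely finds arm 1.** Put the $m_h$ arms in uniformly random order, and take the algorithm that Definition 1 provides for this list. Let $E$ be the event that it pulls or outputs arm 1. We compare two executions.

In the *replayed* execution, a pull picks a uniform index in that arm's set $V'$ and returns the recorded input and outcome. This execution is a randomized function of the records and permutations.

By data processing and (3), their joint law is within $\eta_1$ of $(\omega\otimes{\rm Unif})^{\otimes m_h}$. Under that product law, the position of arm 1 is uniform and independent of the execution. At most $\delta m_h+1$ arms are pulled or output. Hence
$$\Pr\nolimits_{\rm replay}(E)\le\frac{\delta m_h+1}{m_h}+\eta_1\le2\delta+\eta_1.$$

In the *true* execution, each pull returns a fresh outcome from $P_h$. Condition on $M$, $\widetilde Z$, all permutations, and the entries of $W_2,\dots,W_{m_h}$ read before $V'$. The list of arms is now fixed. The recorded outcomes in $V'$ for arms $j\ge2$ are still independent, with the true laws.

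We may therefore use each such outcome the first time its index is selected. The two executions then agree until arm 1 is pulled or an index of some arm is selected twice. A repetition has probability at most $(\delta m)^2/(2w)\le\delta$. Thus
$$\Pr\nolimits_{\rm true}(E)\le3\delta+\eta_1. \tag{8}$$

Definition 1 applies to the true execution for each fixed model and list. It gives $\mathbb E[\Delta_1-\Delta_{\hat\jmath}]\le2\delta$. Since $\Delta_1\le1$, equations (6)–(8) yield
$$e_{h,t}\le2\delta+\Pr\nolimits_{\rm true}(\hat\jmath=1)+\mathbb E\max(0,\Delta_2,\dots,\Delta_{m_h})\le6\delta+\eta_1.$$
This proves (5). ∎

### B.2 Proof of Theorem 2

For a fixed budget there are finitely many deterministic algorithms. By A.1, it suffices to analyze Algorithm 1 under a finitely supported prior. Set
$$B=\Big\lceil\frac{2(1+\log|\mathcal Q|)}{\delta^2}\Big\rceil,\qquad L=\Big\lceil\frac{4mr\Lambda}{\delta^2}\Big\rceil.$$
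The number of runs is $BLmr=O(m^6\delta^{-8}\Lambda\log(2|\mathcal Q|))$.

Let $q^\star$ be the best experiment for $M$, with fixed tie-breaking. Let $Z$ be a genuine record of $q^\star$, independent of the learner's data given $M$.

Divide each epoch into $L$ blocks of $m$ records. Let $\mathcal G_{b,k}$ denote the data before block $k$ of epoch $b$, and let $W_1,\dots,W_m$ be the records in that block. Lemma B.1 applies conditionally on $\mathcal G_{b,k}$. We bound its two error terms on average over $(b,k)$.

The expected KL divergence between the laws defining $\eta_1$ equals
$$I(Z;W_{1:m}\mid\mathcal G_{b,k})+\sum_{j=1}^mI(W_j;W_{1:j-1}\mid\mathcal G_{b,k}). \tag{9}$$
By the chain rule, the first terms sum to at most $\mathsf H(Z)\le\log|\mathcal Q|+r\Lambda$, where $\mathsf H$ is Shannon entropy. Their average is at most $\delta^2/4$.

For the second terms, fix $b$. Let $W^\circ$ be an additional genuine record with its experiment drawn from $p_b$, and put $u_k=\mathsf H(W^\circ\mid\mathcal G_{b,k})$ for $1\le k\le L+1$. Records within an epoch are exchangeable, so
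$$I(W_j;W_{1:j-1}\mid\mathcal G_{b,k})\le u_k-u_{k+1}.$$
Given $\mathcal G_{b,1}$, the experiment of $W^\circ$ is independent of the epoch's data, and its runs have entropy at most $r\Lambda$. Hence $u_1-u_{L+1}\le r\Lambda$. The second term of (9) thus averages to at most $mr\Lambda/L\le\delta^2/4$.

The expected KL divergence between the laws defining $\eta_2$ is $I(q^\star;\mathcal G_{b,k}\mid\mathcal G_{b,1})$. This is at most the information about $q^\star$ gained during epoch $b$. Its average is at most $\log|\mathcal Q|/B\le\delta^2/2$.

By Pinsker's and Jensen's inequalities, $\eta_1$ and $\eta_2$ each have average expectation at most $\delta/2$. The output of Algorithm 1 has the same joint law with $M$ as $q_1$ in a uniformly random block. Lemma B.1 bounds its Bayes sub-optimality by $8H\delta$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4

Set $\delta=\varepsilon/(96H)$ and $\gamma=\varepsilon/4=24H\delta$. Suppose that the functions $v^M$ $\gamma$-shatter $q_1,\dots,q_D$, with thresholds $c_i\in[0,1]$. Fix a witnessing model $M_J$ for each $J\subseteq[D]$.

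Alice holds $J\subseteq[D]$, and Bob holds $J'\subseteq[D]$, which we may assume is nonempty. Bob applies Theorem 2 to the experiments $q_i$, $i\in J'$, with returns $(1+R_{q_i}-c_i)/2$. To obtain a run, he sends $i$, and Alice sends a run sampled under $M_J$. Finally, Alice checks whether Bob's output belongs to $J$.

If the sets are disjoint, she always answers correctly. Otherwise, every index outside $J$ has sub-optimality at least $\gamma$. The error probability is then at most $8H\delta/\gamma=1/3$.

Each run costs $O(\Lambda+\log(2D))$ bits. By A.3,
$$D=O\big(m^6\delta^{-8}\Lambda^2\log^2(2D)\big).$$
Since $m\ge1/\delta$, this gives $D\le\operatorname{poly}(m,\Lambda)$. The result follows from A.4. ∎

### C.2 Proof of Theorem 5

Use Theorem 2 with $\delta=\alpha/(96H)$. Its expected sub-optimality is at most $\alpha/12$. By Markov's inequality and the factor $1/2$ in the modified returns, each search has probability at least $1/2$ of returning an experiment $q$ with
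$$|v^M(q)-\hat v(q)|\ge\|v^M-\hat v\|_\infty-\alpha/3. \tag{10}$$

Allow $J=1+\lfloor\log_2|F|\rfloor$ iterations, with $\lceil\log_2(2J/\beta)\rceil$ searches per iteration. Use $O(\alpha^{-2}\log(2J/\beta))$ fresh runs for each Monte Carlo estimate. With probability at least $1-\beta$, each iteration contains a search satisfying (10), and all estimates have error at most $\alpha$.

On this event, an element of $F$ within $\alpha$ of $v^M$ is never removed. Each nonfinal iteration removes at least half of $F$, because $\hat v(q)$ is a median. The algorithm therefore stops within $J$ iterations.

When it stops, every returned $q$ satisfies $|v^M(q)-\hat v(q)|\le3\alpha$. By (10), $\|v^M-\hat v\|_\infty\le4\alpha=\varepsilon$. Proposition 4 bounds $J$, which gives the claimed number of runs. ∎

### C.3 Proof of Theorem 6

It suffices to obtain sub-optimality $O(\varepsilon)$ and rescale. We apply Theorem 5 with failure probability $\varepsilon$. Call a set *small* if its log-size is at most $\operatorname{poly}(m,\Lambda)$.

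**Lists of candidates.** For each finite family of experiments and each accuracy used below, fix a cover from Proposition 4. A *lookup* names a family and receives an element of its cover. The answer is *accurate for $M$* if it approximates $v^M$ to the stated accuracy.

Consider a deterministic procedure that makes $\operatorname{poly}(m,\Lambda)$ adaptive lookups on small families. Enumerating all possible answers produces a small list of outputs. For every $M$, one output in this list arises from answers that are all accurate for $M$. Constructing the list requires no episodes.

A *sweep* for a reward $R$ starts with $\widehat V_{H+1}=R$. For $h=H,\dots,1$, it looks up the values
$$\widehat Q_h(\tau,a)\approx\mathbb E_{x\sim\phi_h(\tau,a),\,y\sim P_h(x)}\widehat V_{h+1}(\tau,a,x,y)$$
to accuracy $\varepsilon/H$. These are values of at most $e^\Lambda$ arms, so the one-step case of Proposition 4 applies. The sweep then chooses a decision rule $\pi_h$ and sets
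$$\widehat V_h(\tau)=\langle\widehat Q_h(\tau,\cdot),\pi_h(\cdot\mid\tau)\rangle.$$

If the answers are accurate, then for every policy $\pi'$,
$$\Big|\mathbb E^{M,\pi'}\big[\widehat V_{h+1}(\tau_h)-\widehat V_h(\tau_{h-1})-\langle\widehat Q_h,\pi'_h-\pi_h\rangle\big]\Big|\le\varepsilon/H,$$
where the inner product is evaluated at $\tau_{h-1}$. Summing over $h$ and subtracting the case $\pi'=\pi$ gives
$$f^{M,R}(\pi')-f^{M,R}(\pi)\le2\varepsilon+\sum_h\mathbb E^{M,\pi'}\langle\widehat Q_h,\pi'_h-\pi_h\rangle. \tag{11}$$

**PAC and reward-free learning.** Choose each $\pi_h$ greedily. By (11), we obtain a small list $\Pi_R$ containing a $2\varepsilon$-optimal policy for every model. Apply Theorem 5 to all pairs $(\pi,R)$ with $R\in\mathcal R$ and $\pi\in\Pi_R$. For every $R$, the policy with the highest estimate is $4\varepsilon$-optimal. PAC learning is the case $|\mathcal R|=1$.

**Nash equilibrium.** There are at most $\log_2|\mathcal A|$ players. Run their sweeps together. At each history, choose a Nash equilibrium of the finite game defined by their functions $\widehat Q_h$. By (11), the resulting small list contains a $2\varepsilon$-equilibrium for every model.

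For each candidate and each player, run a further sweep that optimizes this player's action against the candidate's other decision rules. This gives a small list containing a $2\varepsilon$-best response for every model.

Evaluate all candidates and listed deviations by Theorem 5. Select the candidate whose largest estimated gain from deviation is least. That estimate is at most $4\varepsilon$, so the true sub-optimality is at most $8\varepsilon$.

**Preference-based learning.** A comparison between two policies is an experiment with $2H+1$ steps, whose last step uses $\mathcal C$. Its description length is $O(\Lambda)$. For fixed $\tau$ and $\pi$, the number $C(\tau,\pi)$ is also the value of an experiment: run $\pi$ and compare its trajectory with $\tau$.

To construct candidates, perform $K=\lceil H^2\log(2|\mathcal A|)/\varepsilon^2\rceil$ iterations, starting from the uniform policy $\pi^1$. Iteration $k$ has three parts:

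1. Look up $R^k(\cdot)\approx C(\cdot,\pi^k)$ to accuracy $\varepsilon$.
2. Run a sweep for $R^k$ with the decision rules of $\pi^k$, obtaining $\widehat Q_h^k$.
3. Obtain $\pi^{k+1}$ by an exponential-weights update at each history, with gains $\widehat Q_h^k$.

We have $C(\pi^k,\pi^k)=1/2$. With accurate answers, (11) therefore gives
$$C(\pi',\pi^k)-\tfrac12\le4\varepsilon+\sum_h\mathbb E^{M,\pi'}\langle\widehat Q_h^k,\pi_h'-\pi_h^k\rangle.$$
Average over $k$ and apply A.5 at each history. The uniform mixture $\bar\pi$ of the iterates satisfies
$$\max_{\pi'}C(\pi',\bar\pi)\le\tfrac12+5\varepsilon.$$
Hence a small list contains such a mixture for every pair $(M,C)$.

For each candidate $\pi$, a lookup of $C(\cdot,\pi)$ followed by a greedy sweep gives a small list containing a $4\varepsilon$-best response. Evaluate each candidate against its listed responses, and select the candidate $\hat\pi$ whose largest estimate is least. Then $\max_{\pi'}C(\pi',\hat\pi)\le1/2+11\varepsilon$. The pair $(\hat\pi,\hat\pi)$ has sub-optimality at most $22\varepsilon$.

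**Model estimation.** Take an $\varepsilon$-cover $M_1,\dots,M_{\mathcal N(\varepsilon)}$. For each pair $i,j$, a policy and the indicator of an event define an experiment $q_{ij}$ with
$$|v^{M_i}(q_{ij})-v^{M_j}(q_{ij})|=d(M_i,M_j).$$
Evaluate these experiments by Theorem 5, and select $M_i$ whose values are all within $2\varepsilon$ of the estimates. A cover element $M_j$ nearest to the true model qualifies. Thus $d(M_i,M_j)\le4\varepsilon$, and $d(M_i,M)\le5\varepsilon$.

**Regret.** Run the PAC or preference-based algorithm, and play its output for the remaining rounds. ∎

### C.4 Proof of Proposition 7

Take a maximal set of models with pairwise distances greater than $4\varepsilon$. It has at least $\mathcal N(4\varepsilon)$ elements. By Markov's inequality, an estimator with expected error at most $\varepsilon$ identifies each of them with probability at least $1/2$.

There are at most $e^{T\Lambda}$ transcripts of $T$ episodes. Given the transcript, the law of the output does not depend on the model. The identification probabilities therefore sum to at most $e^{T\Lambda}$. Hence $\mathcal N(4\varepsilon)/2\le e^{T\Lambda}$. ∎

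### C.5 Proof of Corollary 8

Theorem 6 shows that statement 1 implies statements 3 and 5. It also implies statement 4, by taking $\varepsilon$ to be a sufficiently small negative power of $T$.

Each of statements 3–5 implies statement 2 by setting $H=1$:

- A no-regret algorithm gives a PAC algorithm by outputting a uniformly random policy that it played.
- Reward-free learning with one reward is PAC learning, as is equilibrium learning with one player.
- For $C(\tau,\tau')=(1+R(\tau)-R(\tau'))/2$, preference-based sub-optimality equals the PAC sub-optimality of a random member of the output pair. Each comparison can be simulated with two pulls.

Under statement 2, the inequality $\operatorname{poly}(n,\log m,1/\varepsilon)\le\varepsilon m$ holds for some $m$ polynomial in $n$ and $1/\varepsilon$. This gives statement 1.

For model estimation, sufficiency follows from Theorem 6, and necessity of the entropy bound follows from Proposition 7. Planning in a model estimated to accuracy $\varepsilon/2$ solves PAC learning to accuracy $\varepsilon$, so statement 1 is necessary as well. ∎

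## D Proofs for Section 5

### D.1 Proof of Proposition 9

Fix $m$ arms and a finitely supported prior, and run Thompson sampling. Let $U$ consist of the best arm and the index of a convex piece containing $P$.

Under the current posterior, put $P_U=\mathbb E[P\mid U]\in\mathcal K$ and $\bar P=\mathbb EP$. Draw $x$ from the best arm's input distribution. Let $U'$ and $x'$ be copies of $U$ and $x$, independent of each other and of everything else.

By probability matching and convexity, the expected regret of the next pull is at most
$$\mathbb E\,{\rm TV}(P_U(x),\bar P(x))\le\mathbb E\,{\rm TV}(P_U(x),P_{U'}(x)).$$
Apply (2) for each fixed $U'$, followed by the triangle inequality and Pinsker's inequality. The right side is at most
$$\frac\varepsilon2+4\gamma\,\mathbb E\,{\rm TV}^2(P_U(x'),\bar P(x'))\le\frac\varepsilon2+2\gamma\,I(U;\text{next pull}).$$

The information terms sum to at most $\log(mN)$. After $T\ge4\gamma\log(mN)/\varepsilon$ pulls, a uniformly random played arm has Bayes sub-optimality at most $\varepsilon$. Apply A.1, and choose $m$ large enough that $T\le\varepsilon m$. ∎

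### D.2 Proof for Example 10

Fixing $\Theta$ gives a convex class, so $N=2^{n^2}$. For kernels with parameters $(\Theta,\xi)$ and $(\bar\Theta,\bar\xi)$, their TV distance at $x$ is
$$f(x)={\rm TV}\big(\xi+(\Theta-\bar\Theta)x,\ \bar\xi\big).$$
Translation invariance and the triangle inequality give
$$f(x_1+x_2+x_3)\le f(x_1)+f(x_2)+f(x_3).$$
A point $x$ in the affine span of $x_1,\dots,x_k$ is a sum of an odd number, at most $n+1$, of these points. For such $x$,
$$f(x)\le\Big((n+1)\sum_{i\le k}f(x_i)^2\Big)^{1/2}.$$

Given a random pair $(f,x)$, let $x_1,\dots,x_k$ be independent copies of $x$. Among any $k+1$ points, at most $n+1$ lie outside the affine span of the others. Exchangeability and the AM–GM inequality therefore give
$$\mathbb Ef(x)\le\frac{n+1}{k+1}+\frac{(n+1)k}{4\gamma}+\gamma\,\mathbb Ef(x')^2.$$
Taking $k=\lfloor\sqrt\gamma\rfloor$ yields $d_{\rm c}(\gamma)\le2(n+1)\sqrt\gamma$. Proposition 9 with $\gamma=16(n+1)^2/\varepsilon^2$ proves the dimension bound.

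The subclass $\Theta=0$ is the full simplex on $2^n$ outcomes, which gives the entropy claim.

For the convex hull, fix $z\ne0$. Take zero noise, draw the first row of $\Theta$ uniformly from $z^\perp$, and set the other rows to zero. In the mixture kernel, the first output bit is zero at input $z$ and uniform at every other nonzero input.

Take any $m\le2^n-1$ distinct nonzero inputs as arms, and reward a first output bit of zero. Choose $z$ uniformly among these inputs. Until the algorithm pulls $z$, its observations do not depend on $z$. For $m\ge1/\varepsilon$, it therefore outputs $z$ after $\varepsilon m$ pulls with probability at most $2\varepsilon$. Its sub-optimality is at least $(1-2\varepsilon)/2$, which exceeds $\varepsilon$ when $\varepsilon<1/4$.

To cover all $\varepsilon<1/3$, draw every row independently from $z^\perp$ and reward the outcome $y=0$. The gap becomes $1-2^{-n}$. The probability of outputting $z$ is at most $(\lfloor\varepsilon m\rfloor+1)/m$, which is at most $1/2$ because $m\ge4$ and $\lfloor\varepsilon m\rfloor\le(m-1)/3$. Also $n\ge3$, since $4\le m<2^n$. The sub-optimality is thus at least $7/16>\varepsilon$. ∎

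### D.3 Proof for Example 11

We use Shamir's (1979) secret sharing. Take a prime $p>2N$ with $p=O(N)$, and let $\mathcal X\subset\mathbb F_p$ have size $N$. A model is a polynomial $g$ of degree at most $N$ with $g(0)\in\mathcal X$. On input $x$, it outputs
$$\big(u,\ g(u),\ \mathbf 1\{x=g(0)\}\big),\qquad u\sim{\rm Unif}(\mathbb F_p\setminus\{0\}).$$

Distinct polynomials agree at no more than $N$ points. Distinct models therefore have TV distance at least $1/2$ at every input. With $a=\Pr(P\ne\bar P)$, definition (2) gives
$$d_{\rm c}(\gamma)\le\sup_{a\in[0,1]}a(\gamma-\gamma^2/4)\le1.$$

For $1/\varepsilon\le m\le N$, take $m$ distinct inputs as arms, with the last output bit as the reward. Choose $g(0)$ uniformly among them, and choose the other coefficients uniformly and independently.

The values of $g$ at up to $N$ nonzero points are independent of $g(0)$. An algorithm with $\varepsilon m$ pulls consequently outputs the best arm with probability at most $(\varepsilon m+1)/m\le2\varepsilon$. Its sub-optimality is at least $1-2\varepsilon>\varepsilon$. Hence $\operatorname{bdim}_\varepsilon(\mathcal K)>N$. ∎
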